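# A Short Proof of the Asymptotic Values of the NUMFACT Statistics under Random Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract and Key Words**

Park, Henry, and Spiegelman found the limits in probability of the two NUMFACT statistics for estimating the number of factors. Their result concerns iid data of fixed dimension whose correlation matrix has simple leading eigenvalues and a repeated positive smallest eigenvalue. It assumes that eigenvalues are compared at finite precision and that eigenvectors of tied eigenvalues are chosen uniformly at random. We give a short proof in this setting. The averaged squared inner products of resampled and original eigenvectors form a doubly stochastic matrix, and one identity and one symmetry determine its limit. The proof uses only second moments and needs no limiting distribution for eigenvectors.

KEY WORDS: Bootstrap; Correlation Matrix; Doubly Stochastic Matrix; Tied Eigenvalues; NUMFACT.

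# 1. INTRODUCTION

A receptor model for air quality data requires an estimate of the number of major pollution sources. NUMFACT obtains one by resampling the data and measuring how far the eigenvectors of the correlation matrix move. Park, Henry, and Spiegelman (1999), hereafter PHS, derived its cutoff values from a limit theorem, their Result 1. Their proof is the only one we know. It treats the signal eigenvectors by a central limit theorem and the noise eigenvectors by a separate symmetry argument.

Related questions have been studied in other settings. For the bootstrap with tied eigenvalues see Beran and Srivastava (1985) and Hall, Lee, Park, and Paul (2009). For order determination from bootstrap eigenvectors see Luo and Li (2016), and for uniformly chosen noise eigenvectors see Radojičić, Lietzén, Nordhausen, and Virta (2022).

The idea of the present proof is geometric. Expand an original eigenvector in the basis of resampled eigenvectors. The squared coefficients add to one. Those belonging to a different population eigenvalue tend to zero. Those belonging to the same population eigenvalue have asymptotically equal means, because ties are broken at random. If that eigenvalue has multiplicity $m$, each of these means must therefore tend to $1/m$. Signal and noise are covered together, with $m=1$ for a signal eigenvalue. The limits of the statistics then follow by substitution.

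# 2. NOTATION AND DEFINITIONS

Let $X$ be an $n\times p$ matrix with iid rows, where $p$ is fixed. Each variable has finite positive variance, so the population correlation matrix $\Re$ exists. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$. The sample correlation matrix $R$ has eigenvalues $l_1\ge\dots\ge l_p$ and computed orthonormal eigenvectors $b_1,\dots,b_p$, with ties handled as in Section 3.

A resample $X^*$ consists of $n$ rows drawn from $X$ with replacement. It gives $R^*$ and $b_1^*,\dots,b_p^*$ in the same way. If a sample or resample has a constant column, we take its correlation matrix to be the identity. There are $N$ independent resamples, and $b^*_{ij}$ is the $i$th eigenvector from the $j$th one. Put

$$c_{ik}=\frac1N\sum_{j=1}^N\left(b_k^t\,b^*_{ij}\right)^2 .$$

Every row and column of $(c_{ik})$ adds to one, since all the bases are orthonormal.

For $i=1,\dots,p-1$, the quantities defined by PHS are

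$$W_i=\frac{\sum_{k\le i}c_{ik}}{\sum_{k>i}c_{ik}},\qquad signal_i=\frac{l_i\sqrt{W_i}}{1+\sqrt{W_i}},\qquad noise_i=\frac{l_i}{1+\sqrt{W_i}} .$$

When $W_i=\infty$, these mean $signal_i=l_i$ and $noise_i=0$. For $q$ hypothesized factors, the original and modified NUMFACT statistics are

$$S_i=\frac{(p-1)\,signal_i}{\sum_{k=1}^{p-1}noise_k},\qquad MS_i=\frac{(p-q-1)\,signal_i}{\sum_{k=1}^{p-1}noise_k}. \tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix.

# 3. HYPOTHESES AND ASYMPTOTIC RESULTS

For $0\le q<p-1$, the hypothesis of $q$ major factors is

$$H_{0q}:\quad \lambda_1>\dots>\lambda_q>\lambda_{q+1}=\dots=\lambda_p=\theta .$$

Here $\theta>0$, as the limits stated by PHS require. They also make two assumptions about the computation, which we put in precise form.

**A1.** When the computer finds a group of eigenvalues equal, it returns a uniformly distributed orthonormal basis of the span of their exact eigenvectors. These choices are made independently for different matrices.

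**A2.** Eigenvalues are compared at a fixed finite precision, so sufficiently small errors are not seen. That is, for some $\varepsilon>0$ the computer finds the same ties in every list of eigenvalues that is within $\varepsilon$ of $(\lambda_1,\dots,\lambda_p)$ in each coordinate.

*Remark 1.* PHS state A2 informally, and use it in their Remark A.1 to turn near equality of eigenvalues into equality. The form above expresses that use. As in their argument, other roundoff is ignored. Section 4 relates this form to literal rounding.

The following is the theorem of PHS. It is proved in the Appendix.

**Result 1:** Assume A1, A2, and $H_{0q}$. Suppose that, with probability tending to one, the computer finds $l_1>\dots>l_q>l_{q+1}\cong\dots\cong l_p$, where $\cong$ denotes a tie. Then, as $n\to\infty$ and $N\to\infty$ at any relative rate,

a1. $\displaystyle S_i\xrightarrow{p}\frac{p-1}{p-q-1}\cdot\frac{2\lambda_i}{\theta},\qquad i=1,\dots,q.$

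a2. $\displaystyle S_i\xrightarrow{p}\frac{p-1}{p-q-1}\cdot\frac{2\sqrt{i-q}}{\sqrt{i-q}+\sqrt{p-i}},\qquad i=q+1,\dots,p-1.$

b1. $\displaystyle MS_i\xrightarrow{p}\frac{2\lambda_i}{\theta},\qquad i=1,\dots,q.$

b2. $\displaystyle MS_i\xrightarrow{p}\frac{2\sqrt{i-q}}{\sqrt{i-q}+\sqrt{p-i}},\qquad i=q+1,\dots,p-1.$

The limits in b1 exceed 2 and those in b2 are below 2. This gives the cutoff values of PHS.

**Result 2:** Under the assumptions of Result 1, with probability tending to one, $MS_i>2$ for $i\le q$ and $MS_i<2$ for $q<i<p$. The same holds for $S_i$ with cutoff $2(p-1)/(p-q-1)$.

*Remark 2.* The proof also applies when covariance matrices replace correlation matrices throughout.

# 4. EVALUATION OF THE PRECISION ASSUMPTION

This section explains the scope of A2. Nothing in it is used in the Appendix.

*Remark 3.* Rounding to a fixed number of digits is locally constant away from its jumps. It therefore satisfies A2 unless some $\lambda_i$ lies exactly at a jump. PHS do not discuss this coincidence. Result 1 remains true there if the rows have finite fourth moments, as the central limit theorem in their proof requires. The Appendix uses A2 only to pass the tie pattern from $R$ to $R^*$, so it is enough to check that step.

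Let $y$ list the coordinates of a row and their pairwise products, including squares. Let $\mu=Ey$, and let $V$ be the range of $\mathrm{Cov}(y)$. The sample and resample averages $\bar y,\bar y^*$ lie in $\mu+V$ almost surely. The Tarski–Seidenberg theorem says that a condition built from polynomial inequalities and real quantifiers is decided by the signs of finitely many polynomials. Hence, for small $v\in V$, the tie pattern produced by the moments $\mu+v$ depends only on the signs of finitely many nonzero polynomials $f(v)$ on $V$.

Now $\sqrt n(\bar y-\mu)$ converges in law to a normal vector $G$ with a density on $V$. Almost surely, the conditional law of $\sqrt n(\bar y^*-\bar y)$ has the same limit (Bickel and Freedman 1981). Thus $\sqrt n(\bar y^*-\mu)$ converges in law to $\sqrt2\,G$. Let $h$ be the lowest nonzero homogeneous part of $f$, of degree $s$. Then $n^{s/2}f(\bar y-\mu)$ and $n^{s/2}f(\bar y^*-\mu)$ converge in law to $h(G)$ and $2^{s/2}h(G)$, each jointly over the polynomials $f$. Since $h(G)\ne0$ almost surely, the two vectors of signs have the same limit law. So do the tie patterns of $R$ and $R^*$.

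*Remark 4.* The limits can fail in exact arithmetic. Take $p=2$, $q=0$, and independent standard normal variables. The leading eigenvector of $R$ is $(1,\pm1)^t/\sqrt2$, according to the sign of the sample correlation $r$. Up to $o_p(1)$, then, $c_{11}$ is the fraction of resamples whose correlation $r^*$ has the sign of $r$. Both $\sqrt n\,r$ and, conditionally, $\sqrt n(r^*-r)$ are asymptotically standard normal. Hence $c_{11}$ converges in law to $\Phi(|Z|)$, where $Z$ is standard normal with distribution function $\Phi$. This limit is uniform on $(1/2,1)$. Since $S_1^2=c_{11}/(1-c_{11})$, we get $P(S_1>2)\to2/5$, whereas the limit in a2 is 1.

# 5. COMPARISON WITH THE EARLIER PROOF

The proof of PHS uses five lemmas. For the signal eigenvectors, it invokes a generalization of a theorem of Kollo and Neudecker (1993), the asymptotic normality of $R^*$, and a covariance formula involving fourth moments. For the noise eigenvectors, it compares sample with population eigenvectors. The transfer of that comparison to the bootstrap is asserted in a remark.

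Here Lemma 2 replaces both arguments. It compares resampled and original eigenvectors directly, so population eigenvectors never appear and no transfer is needed. The only eigenvector perturbation argument is identity (3), the standard one-vector form of the argument of Davis and Kahan (1970). Lemma 1 is a known weak law for the bootstrap (see Einmahl and Rosalsky 2005 for general versions), and we include its short proof.

Two ideas are retained from PHS. One is the use of symmetry among tied eigenvectors. The other is the pairing of terms in the noise sum, which we carry out by reversing the sum, without separate even and odd cases.

# 6. CONCLUSIONS AND OPEN PROBLEMS

Under A1 and A2, the NUMFACT limits follow from consistency of the correlation matrices, symmetry within ties, and the fact that the squared coordinates of a unit vector add to one. Remark 4 shows that the constants for the noise indices depend on the convention for ties. We have not addressed the calibration of cutoff values when the computer distinguishes the noise eigenvalues, or when $p$ grows with $n$.

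# APPENDIX: PROOF OF RESULT 1

Put $d=\|R-\Re\|$ and $d^*=\|R^*-\Re\|$.

*Lemma 1.* As $n\to\infty$, $d\xrightarrow{p}0$ and $d^*\xrightarrow{p}0$.

*Proof.* Let $y$ be a coordinate of a row or a product of two coordinates, so that $E|y|<\infty$. Let $\bar y$ and $\bar y^*$ be its averages over $X$ and $X^*$. If $|y|\le K$, then $E(\bar y-Ey)^2\le K^2/n$ and, by conditioning on $X$, $E(\bar y^*-\bar y)^2\le K^2/n$.

In general, a resampled row has the same unconditional law as an original row. Replacing $y$ by $y\,1\{|y|\le K\}$ therefore changes each of $Ey$, $\bar y$, and $\bar y^*$ by at most $E(|y|\,1\{|y|>K\})$ in $L^1$. Letting $n\to\infty$ and then $K\to\infty$ gives $\bar y,\bar y^*\xrightarrow{p}Ey$. Correlations are continuous functions of these moments wherever the variances are positive. ∎

We use Weyl's inequality: corresponding ordered eigenvalues of two symmetric matrices differ by at most the operator norm of their difference (Bhatia 1997, Corollary III.2.6). Thus the $i$th eigenvalues of $R$ and $R^*$ are within $d$ and $d^*$ of $\lambda_i$, respectively. In particular, $l_i\xrightarrow{p}\lambda_i$.

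Let $T$ be the event that the ties found for $R$ are exactly the equalities in $H_{0q}$, and define $T^*$ likewise for $R^*$. By hypothesis $P(T)\to1$. By A2, the two matrices have the same ties whenever $d,d^*<\varepsilon$. Lemma 1 therefore gives

$$P(T\cap T^*)\to1. \tag{2}$$

*Lemma 2.* Let $m_k$ be the multiplicity of $\lambda_k$. Under the assumptions of Result 1, as $n,N\to\infty$,

$$c_{ik}\xrightarrow{p}\begin{cases}1/m_k,&\lambda_i=\lambda_k,\\ 0,&\lambda_i\ne\lambda_k.\end{cases}$$

*Proof.* Let $\mathcal F$ be generated by $X$ and $b_1,\dots,b_p$, and put $\pi_{ik}=E\{(b_k^tb_i^*)^2\mid\mathcal F\}$. Given $\mathcal F$, the variable $c_{ik}$ is an average of $N$ independent variables in $[0,1]$ with mean $\pi_{ik}$. So $E(c_{ik}-\pi_{ik})^2\le1/N$ for every $n$, and it suffices to find the limit of $\pi_{ik}$ as $n\to\infty$.

Suppose $\lambda_i\ne\lambda_k$. On $T$, the unit vector $b_k$ is a combination of exact orthonormal eigenvectors of $R$ whose eigenvalues are within $d$ of $\lambda_k$. Hence $\|Rb_k-\lambda_kb_k\|\le d$, and so $\|\Re b_k-\lambda_kb_k\|\le2d$. Likewise $\|\Re b_i^*-\lambda_ib_i^*\|\le2d^*$ on $T^*$. Since $\Re$ is symmetric,

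$$(\lambda_i-\lambda_k)\,b_k^tb_i^*=(\Re b_k-\lambda_kb_k)^tb_i^*-b_k^t(\Re b_i^*-\lambda_ib_i^*). \tag{3}$$

On $T\cap T^*$ the right side is at most $2d+2d^*$ in absolute value. By Lemma 1 and (2), $b_k^tb_i^*\xrightarrow{p}0$. Bounded convergence gives $E\pi_{ik}\to0$, so $\pi_{ik}\xrightarrow{p}0$.

Suppose $\lambda_i=\lambda_k$. Given $\mathcal F$ and a resample for which $T^*$ holds, $b_i^*$ and $b_k^*$ have the same distribution by A1. Hence

$$|\pi_{ik}-\pi_{kk}|\le1-P(T^*\mid\mathcal F),$$

and the expectation of the right side tends to zero by (2).

Finally, $b_1^*,\dots,b_p^*$ is an orthonormal basis, so

$$1=\sum_{i=1}^p\pi_{ik}=m_k\pi_{kk}+o_p(1).$$

Thus $\pi_{kk}\xrightarrow{p}1/m_k$, and the lemma follows. ∎

*Proof of Result 1.* Put $m=p-q$, $u_i=\sum_{k\le i}c_{ik}$, and

$$g(u)=\frac{\sqrt u}{\sqrt u+\sqrt{1-u}},\qquad 0\le u\le1 .$$

This function is continuous, with $g(1)=1$ and $g(u)+g(1-u)=1$. Since $W_i=u_i/(1-u_i)$,

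$$signal_i=l_i\,g(u_i),\qquad noise_i=l_i\,g(1-u_i).$$

By Lemma 2, $u_i\xrightarrow{p}1$ for $i\le q$ and $u_i\xrightarrow{p}(i-q)/m$ for $i>q$. Therefore

$$signal_i\xrightarrow{p}\begin{cases}\lambda_i,&i\le q,\\[4pt] \dfrac{\theta\sqrt{i-q}}{\sqrt{i-q}+\sqrt{p-i}},&q<i<p,\end{cases}$$

and

$$\sum_{k=1}^{p-1}noise_k\xrightarrow{p}\theta\sum_{r=1}^{m-1}g\!\left(1-\frac rm\right)=\frac\theta2\sum_{r=1}^{m-1}\left\{g\!\left(1-\frac rm\right)+g\!\left(\frac rm\right)\right\}=\frac{\theta\,(p-q-1)}2 .$$

The first equality averages the sum with the same sum in reverse order. This limit is positive, so substitution in (1) gives a1, a2, b1, and b2. ∎
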